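# Tight Round Complexity of Differentially Private Federated Quadratic Optimization with Second Order Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods for federated learning (FL) with differential privacy (DP) aim at Newton-like convergence with model-sized messages. We determine, up to logarithmic factors, how far this is possible for quadratic losses, allowing arbitrary local computation followed by clipped Gaussian aggregation. Let $d$ be the model size, $m\ge d$ the message size, $N$ the number of clients times the privacy parameter, and $\alpha=\widetilde\Omega(\sqrt d/N)$ the target error. For local Hessians of bounded norm, the optimal number of rounds is
$$\widetilde\Theta\Big(\min\Big\{\alpha^{-1/2},\ 1+d^2/m+\sqrt{d/(N\alpha)}\Big\}\Big).$$
For local Hessians of bounded trace, as in least squares with bounded features, it is
$$\widetilde\Theta\big(1+\min\{d^2/m,\ (m\alpha^2)^{-1/5}\}\big).$$
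Both lower bounds follow from a result that does not involve privacy. A protocol that solves distributed linear systems of condition number $\kappa$ in substantially fewer than $\min\{\sqrt\kappa,d\}$ rounds must reveal $\widetilde\Omega(d^2)$ bits about its inputs.

## Keywords

Differential Privacy, Federated Learning, Round Complexity, Second-Order Methods, Communication Lower Bounds, Sketching

## 1 Introduction

Each iteration of a federated optimizer costs a round of communication, and gradient methods need many iterations on ill-conditioned problems. On a quadratic loss Newton's method needs one iteration, but it uses a $d\times d$ Hessian that is spread over the clients. With DP and secure aggregation, everything the server learns about this matrix must also pass through a noisy sum.

In the centralized setting, Mehta et al. [23] and Ganesh et al. [11] showed that curvature information shortens private training. Krouka et al. [18] sought the same gain in FL with messages of size $d$. Their method, DP-FedNew, applies inverse local Hessians inside an ADMM step. It performs well in experiments, but its analysis does not bound the number of rounds. Later work uses a server-side Fisher preconditioner [24], or a rank-$s$ covariance estimate that costs $O(ds)$ numbers per power iteration [17].

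These works leave open how many rounds second-order information can save at a given message size. Oracle lower bounds do not settle this, because a client knows its whole Hessian and can send any function of it. Arjevani and Shamir [1] proved that a single round with arbitrary messages needs $\Omega(d^2)$ bits, and asked for such assumption-free bounds for multiple rounds. We show that the threshold of about $d^2$ bits persists until the number of rounds nearly reaches that of accelerated gradient descent.

**Our Contributions.** We characterize the trade-off between rounds, message size, privacy and accuracy for two classes of quadratic losses.

- We prove that $b\ge d$ bits per machine per round force $\widetilde\Omega(\min\{\sqrt\kappa,d^2/b\})$ rounds, with no assumption on the messages (Theorem 9 and Corollary 10). The two terms correspond to running accelerated gradient descent and to uploading the whole Hessian.
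- We find the private round complexity for Hessians of bounded norm (Theorem 11(i)). Up to logarithms, improving on accelerated gradient descent requires both $d^2$ uploaded numbers per client and $N\ge d$. Even with unlimited messages, privacy forces as many as $d^{1/4}$ rounds.
- We show that model-sized messages do suffice for a polynomial speed-up when the Hessians have bounded trace. A two-level method needs $\widetilde O(1+(m\alpha^2)^{-1/5})$ rounds, and this is optimal until it becomes faster to upload the Hessian (Theorem 11(ii)).

**Table 1:** Optimal number of rounds at error $\alpha=\widetilde\Theta(\sqrt d/N)$, omitting logarithms. Accelerated gradient descent uses $N^{1/2}d^{-1/4}$ rounds.

| local Hessians | $m=d$ | $m\ge d^2$ |
|---|---|---|
| bounded norm | $\min\{N^{1/2}d^{-1/4},\,d\}$ | $\min\{N^{1/2}d^{-1/4},\,d^{1/4}\}$ |
| bounded trace | $1+\min\{(N/d)^{2/5},\,d\}$ | $1$ |

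## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive absolute constants that may change from line to line. With $n\ge2$ clients and dimension $d\ge2$, let $\ell=\log_2(nd)$. A tilde hides powers of $\ell$.

### 2.1 Differentially Private Aggregation

**Definition 1.** *An aggregation protocol with message size $m$ and privacy parameter $\mu$ has $T\ge1$ rounds and fixed noise scales with $\sum_t\sigma_t^{-2}\le\mu^2$. In round $t$, client $i$ computes $u_{i,t}\in\mathbb R^m$ with $\|u_{i,t}\|\le1$. This is an arbitrary measurable function of its data, private and public random seeds, and $y_1,\dots,y_{t-1}$. The server publishes*
$$y_t=\sum_{i=1}^n u_{i,t}+\mathcal N(0,\sigma_t^2I_m).$$
*The output $\hat\theta\in\mathbb R^d$ is a function of $y_1,\dots,y_T$ and the public seed.*

Replacing one client's data changes each sum by at most 2. By Gaussian composition [9], the transcript is $2\mu$-Gaussian DP at user level. That is, it is $(\varepsilon,\delta)$-DP with
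$$\delta=\Phi\big(\mu-\tfrac{\varepsilon}{2\mu}\big)-e^\varepsilon\,\Phi\big(-\mu-\tfrac{\varepsilon}{2\mu}\big).$$
The definition permits local steps, local Newton solves, client state, and any encoding of the Hessian. We put $N=n\mu$.

### 2.2 Federated Quadratic Optimization

Client $i$ holds
$$f_i(\theta)=\tfrac12\theta^TH_i\theta-b_i^T\theta,\qquad 0\preceq H_i\preceq I,\quad\|b_i\|\le1.$$
The average $F=\frac1n\sum_if_i$ has Hessian $H$ and is promised to have a minimizer $\theta^\star$ with $\|\theta^\star\|\le1$. Let $T_{\rm op}$ be the least number of rounds of a protocol that, on every such instance, achieves $F(\hat\theta)-\min F\le\alpha$ with probability at least $2/3$. Define $T_{\rm tr}$ likewise for instances with $\operatorname{tr}H_i\le1$ for all $i$. The trace bound holds for least squares with feature vectors of norm at most one.

Throughout we assume, for a sufficiently large absolute constant $C_0$,
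$$m\ge d,\qquad 0<\mu\le1,\qquad \ell^{C_0}\sqrt d/N\le\alpha\le1.\tag{2.1}$$
Up to logarithms, $\sqrt d/N$ is the optimal error of private convex empirical risk minimization, even with a trusted curator [2].

**Lower Bounds for Distributed Optimization.** The multi-round bounds in [1, 12] impose span or support conditions on the iterates. Those in [3, 6] concern matrix-vector queries. Kacham and Woodruff [15] allow $d^{2-\Omega(1)}$ general linear measurements per round and obtain nearly logarithmic round bounds for matrix recovery. Dagan and Feldman [5] treat non-interactive protocols. Total communication, with no limit on rounds, is studied in [26, 27]. Bounds of that kind cannot give our trade-off, since accelerated gradient descent sends only $\widetilde O(d\sqrt\kappa)$ numbers per client, which may be far fewer than $d^2$.

## 3 A Two-Level Objective

Fix $S\in\mathbb R^{d\times s}$ and a damping parameter $\gamma>0$. Let $G=S^THS$ and
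$$\Psi(\theta)=\min_{z\in\mathbb R^s}\Big[F(\theta+Sz)+\frac\gamma2\|z\|^2\Big].$$
The minimum is attained at $z(\theta)=-(G+\gamma I)^{-1}S^TH(\theta-\theta^\star)$. The function $\Psi$ is convex, $\nabla\Psi(\theta)=\nabla F(\theta+Sz(\theta))$, and $\min\Psi=\Psi(\theta^\star)=\min F$.

**Lemma 2.** *Suppose that*
$$H\preceq2\big(H^{1/2}SS^TH^{1/2}+\gamma I\big).\tag{3.1}$$
*Then $\nabla^2\Psi\preceq2\gamma I$ and $\|HS(G+\gamma I)^{-1}\|\le\sqrt2$. Condition (3.1) holds if $S=I$, or if $s=0$ and $\gamma=1$. It holds with probability at least $0.99$ if $\operatorname{tr}H\le1$, $s\ge C/\gamma$, and $S$ has independent $\mathcal N(0,1/s)$ entries.*

Eliminating a coarse space is the idea of deflation [25]. Its randomized form is related to Nyström preconditioning [10] and, most closely, to multi-level sketching [7]. The useful point for FL is that only the $s\times s$ matrix $G$ must be aggregated, and $HS$ is never formed.

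For bounded trace, balancing $s^2/m$ rounds for $G$ against $(s\alpha)^{-1/2}$ accelerated steps gives the fifth root. Aggregating a $d\times s$ basis would instead give $(d/(m\alpha))^{1/3}$. At $m=d$ this is the cube-root rate known for gradient queries [20].

## 4 The Private Two-Level Method

Let $\mathrm{Avg}(v_i;C',\sigma)$ denote one round in which each client clips $v_i$ to norm $C'$ and divides by $C'$. The server multiplies the noisy sum by $C'/n$. If no vector is clipped, the result is the average of the $v_i$ plus $\mathcal N(0,(C'\sigma/n)^2I)$.

We use Lan's accelerated method AC-SA [19]. Consider a convex $\gamma$-smooth function on the unit ball, with an unbiased gradient oracle of variance at most $\tau^2$. After $K$ queries, all in the ball, AC-SA returns a point of the ball with expected error at most $C(\gamma/K^2+\tau/\sqrt K)$.

**Algorithm 1.** Private two-level method.

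1. **Input:** public $S\in\mathbb R^{d\times s}$ with $s\le d$, damping $\gamma$, iteration counts $K,J$, clipping constants $C_1,C_2$. Set $\sigma^2=2(K+1)(J+1)/\mu^2$.
2. If $s>0$, average the matrices $S^TH_iS$, sending $s_0=\min\{s,\lfloor m/s\rfloor\}$ columns per round. This takes $q=\lceil s/s_0\rceil\le1+2s^2/m$ calls to Avg, with clipping constant $C_1$ and noise scale $\sqrt{2q}/\mu$. Symmetrize the result to obtain $\widehat G$.
3. Define $\mathrm{Solve}(\theta)=z_J$, where $z_0=0$ and
$$z_{j+1}=z_j-(\widehat G+\gamma I)^{-1}\Big[\mathrm{Avg}\big(S^T\nabla f_i(\theta+Sz_j);C_2,\sigma\big)+\gamma z_j\Big].$$
4. Run $K$ steps of AC-SA on $\Psi$ over the unit ball, obtaining $\bar\theta$. Answer a query $\theta$ by computing $z=\mathrm{Solve}(\theta)$ and returning $\mathrm{Avg}(\nabla f_i(\theta+Sz);C_2,\sigma)$.
5. **Output** $\hat\theta=\bar\theta+S\,\mathrm{Solve}(\bar\theta)$.

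This is an aggregation protocol with privacy parameter $\mu$ and at most $q+(K+1)(J+1)$ rounds.

**Lemma 3.** *Fix $S$ and $\widehat G$. Assume (3.1), $\|\widehat G-G\|\le\gamma/3$ and $\alpha\le\gamma\le Cd^2$. Assume also that $\|S^TH_iS\|,\|S^Tb_i\|\le\Lambda$ for all $i$, where $1\le\Lambda\le C\ell$. With $C_2=8\Lambda$, $K=\lceil C\sqrt{\gamma/\alpha}\rceil$ and $J=\lceil C\ell\rceil$, Algorithm 1 has error at most $\alpha$ with probability at least $0.9$.*

**Theorem 4.** *Under (2.1),*
$$T_{\rm op}=\widetilde O\Big(\min\Big\{\alpha^{-1/2},\,1+\frac{d^2}m+\sqrt{\frac d{N\alpha}}\Big\}\Big),\qquad T_{\rm tr}=\widetilde O\Big(1+\min\Big\{\frac{d^2}m,\,(m\alpha^2)^{-1/5}\Big\}\Big).$$

The proofs are in Appendix A.

## 5 Lower Bound Analysis

### 5.1 The Cycle Problem

There are $2L$ parties, each holding one of the independent Haar unitary matrices $U_1,\dots,U_L,V_1,\dots,V_L\in\mathrm U(p)$. Put
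$$A=U_L\cdots U_1,\qquad B=V_L\cdots V_1,\qquad W=B^*A,\qquad r=1-1/k.$$
In each of $T$ rounds, every party broadcasts a function of its input, random seeds and the earlier rounds. The transcript $\Pi$ includes the public seed and determines an output $\hat x$. For a fixed unit vector $e$, the protocol *succeeds* if
$$\|(I-rW)\hat x-e\|\le1/(10\sqrt k).\tag{5.1}$$
We assume
$$p\ge C,\qquad L\ge C\log^2p,\qquad k\le cp,\qquad1\le T\le ck.\tag{5.2}$$

The solution $\sum_{j\ge0}r^jW^je$ has squared norm about $k$. We will attach to the protocol a growing subspace on which $W$ has been explored. The solution computed from that part of $W$ gains only $O(1)$ in squared norm per round, as long as the subspace has dimension at most a small multiple of $p$.

### 5.2 The Explored Subspace

For the analysis we add *disclosures* to the history. A disclosure publishes $UQ$ or $U^*Q$ for one input $U$ and a matrix $Q$ determined by the history. The parties ignore disclosures.

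Every item in the history depends only on earlier items and on one party's input and seed. Hence the inputs remain independent given the history, and each item changes only one party's conditional law.

Let $\mathcal K(U)$ be the subspace on which $U$ has been disclosed. Let $\nu_U$ be the conditional law of $U$, and $\omega_U$ the uniform law on unitaries that agree with the disclosures. Put
$$D=4\lceil20\log_2p\rceil,\qquad\zeta=c/(D\log p)^2.$$
Call $U$ *spread* if, for all $s\ge1$ and $Q\in\mathbb C^{p\times s}$,
$$\mathrm{KL}\big(\text{law of }UQ\text{ under }\nu_U\ \big\|\ \text{law of }UQ\text{ under }\omega_U\big)\le\zeta ps.\tag{5.3}$$

To *clean* $U$, disclose $UQ$ for a violating $Q$ until none remains. The violating matrices form an open set, by lower semicontinuity of KL. We can therefore take the first one in a fixed countable dense list. Each step enlarges $\mathcal K(U)$, so cleaning terminates. This adapts density restoration from lifting and pointer chasing [13, 21] to unitary matrices. Long products in groups are used for mixing in [14].

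Start with $Z_{-1}=Z_0=\{0\}$ and run phases $t=1,\dots,2T+1$. An odd phase has three steps.

1. For $j=L,\dots,1$, disclose $U_j^*$ on $(U_L\cdots U_{j+1})^*Z_{t-1}$.
2. The holders of the $U_j$ publish their messages of round $\lceil t/2\rceil$. In phase $2T+1$, disclose $U_1\hat x$ instead.
3. For $j=1,\dots,L$, disclose $U_j$ on $U_{j-1}\mathcal K(U_{j-1})$ if $j>1$, and then clean $U_j$. Finally set $Z_t=U_L\mathcal K(U_L)$.

An even phase does the same with the $V_j$. Let $\mathcal F_t$ be the history after phase $t$. The $Z_t$ increase, and $A\hat x\in Z_{2T+1}$.

**Lemma 5.** $\mathbb E\dim Z_{2T+1}\le1+I(\text{inputs};\Pi)/(\zeta p)$.

Let $\mathrm{Stab}(Z)$ be the group of unitaries that fix $Z$ pointwise. Let $\chi_t$ be the indicator of $\dim Z_t\le\beta p$, where the absolute constant $\beta\le1/4$ is fixed in Appendix B. The next lemma says that low-degree tests cannot detect a rotation of the half that is idle in phase $t$.

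**Lemma 6.** *Let $t$ be odd, and condition on $(\mathcal F_t,A)$ with $\chi_t=1$. For every $h\in\mathrm{Stab}(Z_{t-1})$ and every polynomial $f$ of degree at most $D$ in the matrix entries and their conjugates,*
$$|\mathbb Ef(hB)-\mathbb Ef(B)|\le p^{-5D}\sup_{\mathrm U(p)}|f|.$$
*For even $t$, the same holds with $A$ and $B$ exchanged.*

Let $P_Z$ be the orthogonal projection onto $Z$, and define
$$R_t=(I-rB^*P_{Z_t}A)^{-1},\qquad M_t=R_t+R_t^*-I.$$
Then $\|R_t\|\le k$. Let $h$ be conditionally Haar on $\mathrm{Stab}(Z_{t-1})$. Define $R_t',M_t'$ by the same formulas and the same $Z_t$, replacing $B$ by $hB$ for odd $t$ and $A$ by $hA$ for even $t$.

**Lemma 7.** *We have $M_t\succeq0$. If $\chi_t=1$, then for every unit vector $v$,*
$$\mathbb E_h(v^*M_t'v)^2\le(1+C/p)(v^*M_{t-1}v)^2,$$
$$\mathbb E_h\|R_t'v\|^2\le\|R_{t-1}v\|^2+C\,(v^*M_{t-1}v)\,\frac{\operatorname{tr}M_{t-1}}p.$$

The Neumann series of $R_t$ may need about $k$ terms, which is too many for Lemma 6. Expanding around $R_{t-2}$ reduces the degree to $O(\log p)$ and gives the following.

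**Lemma 8.** *Let $v$ be a fixed unit vector, and let $\varphi(R)$ be either $\|Rv\|^2$ or $(v^*(R+R^*-I)v)^2$. Then*
$$\big|\mathbb E\,\chi_t\big(\varphi(R_t)-\varphi(R_t')\big)\big|\le p^{-5}.$$

These lemmas yield the central lower bound. The proofs are in Appendices B–D.

**Theorem 9.** *Under (5.2), a $T$-round protocol with $I(\text{inputs};\Pi)\le cp^2/\log^4p$ succeeds with probability at most $1/10$.*

### 5.3 Consequences for Federated Learning

Giving each link of the cycle to a group of clients turns (5.1) into a least squares problem (Appendix E).

**Corollary 10.** *For some number $\Theta(\log^2d)$ of machines, the following holds. Suppose the machines hold convex quadratics on $\mathbb R^d$ whose sum has condition number at most $\kappa$, and each broadcasts $b\ge d$ bits per round. A randomized protocol that, on every instance, reduces the error at the origin by a factor $50\sqrt\kappa$ with probability $2/3$ needs $\widetilde\Omega(\min\{\sqrt\kappa,d^2/b\})$ rounds.*

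In an aggregation protocol, both message size and privacy limit the information in the transcript. The second limit is of the kind proved by Bun and Steinke [4]. Together with Theorem 4 this gives our main result.

**Theorem 11.** *Under (2.1),*

$$\text{(i)}\quad T_{\rm op}=\widetilde\Theta\Big(\min\Big\{\frac1{\sqrt\alpha},\ 1+\frac{d^2}m+\sqrt{\frac d{N\alpha}}\Big\}\Big),$$

$$\text{(ii)}\quad T_{\rm tr}=\widetilde\Theta\Big(1+\min\Big\{\frac{d^2}m,\ \frac1{(m\alpha^2)^{1/5}}\Big\}\Big).$$

**Remark 12.** In user-level DP-FedNew, each client adds a noise share $\mathcal N(0,\sigma_t^2I/n)$ and later uses it in its dual variable. Definition 1 does not allow this reuse. The lower bound $\widetilde\Omega(\min\{\alpha^{-1/2},d^2/m\})$ in (i), and the whole lower bound in (ii), remain valid when it is allowed (Appendix E).

## 6 Concluding Remarks

For heterogeneous Hessians of bounded norm, model-sized messages cannot give Newton-like convergence in the worst case. Up to logarithms, the better of two strategies is optimal: run accelerated gradient descent, or release the whole Hessian once and precondition with it. For bounded trace, releasing a small two-sided sketch gives a polynomial saving, and no protocol saves more.

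We have not optimized the logarithms. The output of Algorithm 1 may lie outside the unit ball, which the lower bounds also permit. The hard instances are heterogeneous, so they do not conflict with gains observed on similar clients. Definition 1 does not cover general secure computation or credit amplification by subsampling. Matching bounds for logistic regression, and for trace bounds between $1$ and $d$, remain open.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 2

Put $X=H^{1/2}S$ and $\Omega=XX^T+\gamma I$. Then
$$\nabla^2\Psi=H-HS(G+\gamma I)^{-1}S^TH=\gamma H^{1/2}\Omega^{-1}H^{1/2},\qquad HS(G+\gamma I)^{-1}=H^{1/2}\Omega^{-1}X.$$
By (3.1), $\|H^{1/2}\Omega^{-1/2}\|\le\sqrt2$. Also $\|\Omega^{-1/2}X\|\le1$. This gives both bounds. The two deterministic cases of (3.1) are immediate.

The sample covariance of $s$ independent $\mathcal N(0,\Sigma)$ vectors has expected operator-norm error at most $C(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/s}+\operatorname{tr}\Sigma/s)$ [16]. Apply this to the columns of $\sqrt s\,(H+\gamma I)^{-1/2}X$, for which $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le1/\gamma$. With probability $0.99$ the error is at most $1/2$. Then $XX^T\succeq H-\frac12(H+\gamma I)$, which implies (3.1). ∎

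### A.2 Proof of Lemma 3

First omit clipping. Each call to Avg in steps 3–5 adds a fresh $\xi\sim\mathcal N(0,\tau_0^2I)$, where $\tau_0=C_2\sigma/n\ge1/n$. Put $\tau=\tau_0\sqrt d$. By (2.1), $\tau\le\epsilon\alpha\sqrt K$ with $\epsilon=C\ell^{3/2-C_0}$. Since $\alpha K\le C\gamma$,
$$\tau/\sqrt K\le\epsilon\alpha,\qquad\tau\le C\epsilon\gamma,\qquad\tau^2/\gamma\le C\epsilon^2\alpha.\tag{A.1}$$

Consider $\mathrm{Solve}(\theta)$ with $\|\theta\|\le1$. Put $E=\widehat G-G$ and $\tilde z_j=z_j-z(\theta)$. Lemma 2 gives $\|\tilde z_0\|=\|z(\theta)\|\le3$. Moreover,
$$\tilde z_{j+1}=(\widehat G+\gamma I)^{-1}(E\tilde z_j-\xi_j),\qquad\|(\widehat G+\gamma I)^{-1}\|\le\frac3{2\gamma}.\tag{A.2}$$
Thus $\|\mathbb E\tilde z_j\|\le3\cdot2^{-j}$, and the centered part of $\tilde z_j$ has $L^2$ norm at most $3\tau/\gamma$. It follows that
$$(G+\gamma I)\tilde z_J=\big(I-E(\widehat G+\gamma I)^{-1}\big)(E\tilde z_{J-1}-\xi_{J-1})\tag{A.3}$$
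has mean of norm at most $3\gamma2^{-J}$ and centered $L^2$ norm at most $3\tau$.

The oracle returns $\nabla\Psi(\theta)+HS\tilde z_J+\xi$. By Lemma 2 and (A.3), its variance is at most $19\tau^2$ and its bias is at most $5\gamma2^{-J}\le\tau_0/(100K)$. Because $\xi$ is Gaussian, subtracting the bias changes the law of one answer by at most $1/(100K)$ in total variation. The law of $\bar\theta$ therefore changes by at most $0.01$. With the unbiased oracle,
$$\mathbb E\Psi(\bar\theta)-\min F\le C(\gamma/K^2+\tau/\sqrt K)\le\alpha/200.$$

In the final call to Solve,
$$F(\hat\theta)\le\Psi(\bar\theta)+\tfrac12\tilde z_J^T(G+\gamma I)\tilde z_J.$$
The last term is at most $\|(G+\gamma I)\tilde z_J\|^2/(2\gamma)$, whose expectation is at most $\alpha/200$ by (A.1) and (A.3). By Markov's inequality, the error exceeds $\alpha$ with probability at most $0.03$.

It remains to restore clipping. With probability $0.99$, all noise vectors have norm at most $C\tau\sqrt\ell\le\gamma$. Then (A.2) gives $\|\tilde z_j\|\le3$, so $\|z_j\|\le6$. Since $\|H_iS\|\le\sqrt\Lambda$, every vector passed to Avg has norm at most $8\Lambda$. On this event the clipped and unclipped runs coincide. ∎

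### A.3 Proof of Theorem 4

If nothing is clipped in step 2, the norm bound for Gaussian matrices gives, with probability $0.99$,
$$\|\widehat G-G\|\le CC_1\sqrt{qs}/N.\tag{A.4}$$

*Bounded norm.* The choice $s=0$, $\gamma=1$ uses $\widetilde O(\alpha^{-1/2})$ rounds. Alternatively, take $S=I$, $\Lambda=1$ and $C_1=\sqrt{s_0}$. Each column of $H_i$ has norm at most one, so nothing is clipped. Since $qs_0\le2d$, the right side of (A.4) is at most $Cd/N$. Lemma 3 with $\gamma=\alpha+Cd/N$ gives the second term of the minimum.

*Bounded trace.* Put
$$t=\big\lceil\min\{d^2/m,(m\alpha^2)^{-1/5}\}\big\rceil,\qquad\gamma=\alpha t^2,\qquad s=\min\{d,\lceil C/\gamma\rceil\}.$$
Take $S=I$ if $s=d$, and a Gaussian $S$ otherwise. Either $t\ge d^2/m$, or $t^5\ge1/(m\alpha^2)$ and hence $1/(m\gamma^2)\le t$. In both cases $q\le Ct$.

For Gaussian $S$, each of $\operatorname{tr}(S^TH_iS)$ and $\|S^Tb_i\|^2$ is a nonnegative combination of $\chi_1^2$ variables with total weight at most one. With probability $0.99$ they are all at most $\Lambda=C\ell$. This is also true for $S=I$. With $C_1=\Lambda$ nothing is clipped, and (A.4) is at most $C\ell^{1-C_0}\alpha\sqrt t\le\gamma/3$. Lemmas 2 and 3 give $\widetilde O(t)$ rounds. ∎

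## B Proofs of Lemmas 5 and 6 (Properties of the Explored Subspace)

### B.1 Facts on Haar Measure

Haar measure on $\mathrm U(q)$ satisfies a logarithmic Sobolev inequality with constant $6/q$ in the Frobenius metric [22]. Consequently, for real $1$-Lipschitz $f$ and smooth $g$,
$$\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le C\lambda^2/q,\qquad\operatorname{Var}g\le(C/q)\,\mathbb E\|\nabla g\|^2.\tag{B.1}$$

Put $\eta=1/20$. There is an absolute $\beta\in(0,1/4]$ such that, for Haar $h\in\mathrm U(q)$ with $q\ge p/2$, and fixed contractions $X,Y$ of rank at most $\beta p$,
$$\mathbb P(\|XhY\|>\eta/2)\le e^{-cp}.\tag{B.2}$$
To see this, apply (B.1) to $\operatorname{Re}w^*hu$, with $w$ and $u$ in $1/4$-nets of the unit spheres of the ranges of $X^*$ and $Y$. Then take a union bound over the at most $9^{4\beta p}$ pairs.

### B.2 Proof of Lemma 5

Consider the nonnegative potential $\sum_U\mathrm{KL}(\nu_U\|\omega_U)$, summed over all inputs. It starts at zero.

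A message $y$ from the holder of $U$ raises its expectation by $I(U;y\mid\text{history})$. Disclosures are functions of the inputs and the preceding transcript $\Pi_<$. By the chain rule, the increase is therefore at most $I(\text{inputs};y\mid\Pi_<)$. These terms sum to $I(\text{inputs};\Pi)$.

After a disclosure, the new $\omega_U$ is the old one conditioned on the disclosed value. By the chain rule for KL, the expected potential falls by the divergence between the two laws of that value. This is nonnegative, and it exceeds $\zeta ps$ for a cleaning step with $s$ columns. The number of steps is bounded, so the expected number of columns used in cleaning is at most $I(\text{inputs};\Pi)/(\zeta p)$.

Before an odd phase $t$, we have $\mathcal K(U_j)\subseteq(U_L\cdots U_j)^*Z_{t-2}$. After its first step, $\mathcal K(U_j)=(U_L\cdots U_j)^*Z_{t-1}$ for all $j$. Hence $\dim Z_t-\dim Z_{t-1}$ is at most the number of cleaning columns in the phase, plus one in the last phase. Even phases are the same. ∎

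### B.3 Proof of Lemma 6

Let $\rho(V)=V^{\otimes a}\otimes\overline V^{\otimes a'}$ with $a+a'\le D$.

*One matrix.* We first show that, if $V$ is spread and $\dim\mathcal K(V)\le p/4$, then
$$\|\mathbb E_{\nu_V}\rho(V)-\mathbb E_{\omega_V}\rho(V)\|\le1/2.\tag{B.3}$$

Fix unit tensors $u,w$ and let $g(V)=\operatorname{Re}w^*\rho(V)u$. Let $\Sigma$ be the sum of the partial traces of $uu^*$ onto the individual tensor factors, conjugated for the last $a'$ factors. Then $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le D$. Changing one factor at a time and using Cauchy–Schwarz gives
$$|g(V)-g(V')|^2\le D\operatorname{tr}\big((V-V')\Sigma(V-V')^*\big).$$
Let $Q_s$ contain the top $s$ eigenvectors of $\Sigma$. If $VQ_s=V'Q_s$, the right side is at most $D^2\|V-V'\|_F^2/(s+1)$.

Take $s_i=2^i-1$ for $i=0,1,\dots$ while this is at most $p/4$, followed by a last term $p$. Then $s_{i+1}\le8(s_i+1)$. Put $g_i=\mathbb E_{\omega_V}[g\mid VQ_{s_i}]$. Before the last term, the law $\omega_V$ conditioned on $VQ_{s_i}$ is a translate of Haar measure on some $\mathrm U(q)$ with $q\ge p/2$. By (B.1) and Jensen's inequality,
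$$\log\mathbb E_{\omega_V}e^{\lambda(g_{i+1}-g_i)}\le\frac{C\lambda^2D^2}{p(s_i+1)}.$$
The difference $g_{i+1}-g_i$ depends only on $VQ_{s_{i+1}}$. The variational formula for KL and (5.3) give
$$\mathbb E_{\nu_V}(g_{i+1}-g_i)\le\inf_{\lambda>0}\Big[\frac{\zeta ps_{i+1}}\lambda+\frac{C\lambda D^2}{p(s_i+1)}\Big]\le CD\sqrt\zeta.$$
Summing the $O(\log p)$ differences proves (B.3), by the choice of $\zeta$.

*The product.* Under the conditioning in the lemma, the $V_j$ have the laws they had after phase $t-1$. They are independent and spread. Writing $\mathcal K_j=\mathcal K(V_j)$, we have
$$V_j\mathcal K_j\subseteq\mathcal K_{j+1},\qquad V_L\mathcal K_L=Z_{t-1},\qquad\dim\mathcal K_j\le\beta p.$$

Let $\mathcal I_Z$ be the average of $\rho$ over $\mathrm{Stab}(Z)$. It is the orthogonal projection onto the invariant tensors, and $Z\subseteq Z'$ implies $\mathcal I_Z\preceq\mathcal I_{Z'}$. Let $\bar\rho_j$ and $\bar\rho_j^0$ be the means of $\rho(V_j)$ under $\nu_{V_j}$ and $\omega_{V_j}$.

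Every $V_j$ consistent with the disclosures satisfies $\bar\rho_j^0=\rho(V_j)\mathcal I_{\mathcal K_j}=\mathcal I_{V_j\mathcal K_j}\rho(V_j)$. Averaging over $\nu_{V_j}$ gives
$$(I-\mathcal I_{V_j\mathcal K_j})\bar\rho_j=(\bar\rho_j-\bar\rho_j^0)(I-\mathcal I_{\mathcal K_j}).$$
By nesting, $I-\mathcal I_{\mathcal K_j}=(I-\mathcal I_{\mathcal K_j})(I-\mathcal I_{V_{j-1}\mathcal K_{j-1}})$. Apply these identities for $j=L,\dots,1$ to $\mathbb E\rho(B)=\bar\rho_L\cdots\bar\rho_1$. With (B.3) this gives
$$\|(I-\mathcal I_{Z_{t-1}})\mathbb E\rho(B)\|\le2^{-L}.$$
Since $(\rho(h)-I)\mathcal I_{Z_{t-1}}=0$, we obtain $\|\mathbb E\rho(hB)-\mathbb E\rho(B)\|\le2^{1-L}$.

*Polynomials.* The last bound passes to each irreducible constituent $\pi$ of these representations. The matrix entries of the distinct $\pi$ form a basis for the polynomials of degree at most $D$ on $\mathrm U(p)$. Their dimensions therefore satisfy $\sum_\pi d_\pi^2\le(2p)^{2D}$.

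Write $f=\sum_\pi d_\pi\operatorname{tr}(\hat f_\pi\pi)$. By Cauchy–Schwarz and Parseval's identity,
$$|\mathbb Ef(hB)-\mathbb Ef(B)|\le2^{1-L}\sum_\pi d_\pi^{3/2}\|\hat f_\pi\|_F\le2^{1-L}(2p)^D\sup_{\mathrm U(p)}|f|.$$
The prefactor is at most $p^{-5D}$ when $L\ge C\log^2p$. Even phases are symmetric. ∎

## C Proofs of Lemmas 7 and 8 (Progress in One Phase)

We first need some resolvent identities.

**Lemma 13.** *Let $A,B$ be unitary and $Z$ a subspace. Put $P^\perp=I-P_Z$ and*
$$R=(I-rB^*P_ZA)^{-1},\quad M=R+R^*-I,$$
$$X=P^\perp AR,\quad Y=RB^*P^\perp,\quad\Theta=P^\perp ARB^*P^\perp.$$
*Then $X^*X\preceq M$, $YY^*\preceq M$ and $\|\Theta\|\le1$. For every contraction $\Delta=P^\perp\Delta P^\perp$,*
$$\big(I-rB^*(P_Z+\Delta)A\big)^{-1}=R+rY\Delta(I-r\Theta\Delta)^{-1}X.\tag{C.1}$$

*Proof.* Multiplying out gives
$$M=R^*(I-r^2A^*P_ZA)R=R(I-r^2B^*P_ZB)R^*,$$
which implies the two matrix inequalities. For $y\perp Z$, the vector $x=RB^*y$ satisfies $Bx=y+rP_ZAx$. Hence $\|Ax\|^2=\|y\|^2+r^2\|P_ZAx\|^2$, and so $\|P^\perp Ax\|\le\|y\|$. Equation (C.1) is the Woodbury identity. ∎

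### C.1 Proof of Lemma 7

Positivity follows from Lemma 13. Apply that lemma with $Z=Z_{t-1}$, and put $P=P_{Z_t}-P_{Z_{t-1}}$. Then
$$R_t'=R_{t-1}+rY\Xi X,\qquad\Xi=\Delta(I-r\Theta\Delta)^{-1},$$
where $\Delta=h^*P$ for odd $t$ and $\Delta=Ph$ for even $t$. The law of $\Delta$ is invariant under multiplication by a complex phase. Expanding $\Xi$ in powers of $\Delta$ shows that $\mathbb E_h\Xi=0$.

The differential of $\Xi$ is $(I-r\Delta\Theta)^{-1}(\mathrm d\Delta)(I-r\Theta\Delta)^{-1}$. Both inverses always have norm at most $k\le p$. By (B.2), $\|\Delta\Theta\Delta\|\le\eta$ except with probability $e^{-cp}$, and then both have norm at most 3. The variance bound in (B.1) gives, for fixed $u,w$,
$$\mathbb E_h|w^*\Xi u|^2\le(C/p)\|u\|^2\|w\|^2.$$

Take $u=Xv$, so that $\|u\|^2\le v^*M_{t-1}v$. With $w=Y^*v$, we find that the centered variable $v^*(M_t'-M_{t-1})v$ has variance at most $(C/p)(v^*M_{t-1}v)^2$. Summing instead over the columns $w$ of $Y^*$ gives
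$$\mathbb E_h\|(R_t'-R_{t-1})v\|^2\le(C/p)(v^*M_{t-1}v)\operatorname{tr}M_{t-1}.$$
The cross terms vanish because $\mathbb E_h\Xi=0$, and both claims follow. ∎

### C.2 Proof of Lemma 8

For phase $t$, put $P_1=P_{Z_{t-1}}-P_{Z_{t-2}}$, $P_2=P_{Z_t}-P_{Z_{t-1}}$ and $P=P_1+P_2$. Define
$$\Gamma^{(t)}=PAR_{t-2}B^*P,\qquad\Gamma^{(t)}_{ij}=P_i\Gamma^{(t)}P_j.$$
By Lemma 13, $\Gamma^{(t)}$ is a contraction. Let $\mathcal E_t$ be the event $\|\Gamma^{(t)}P_2\|\le\eta$ for odd $t$, and $\|P_2\Gamma^{(t)}\|\le\eta$ for even $t$.

We write Steps 1 and 3 for odd $t$. The even case follows by exchanging $A$ with $B$ and taking adjoints. Phase $t-1$ disclosed $B^*$ on $Z_{t-2}$. Thus $R_{t-2}$ is fixed given $(\mathcal F_t,A)$, and it is unchanged when $B$ is replaced by $hB$.

*Step 1: $\mathbb P(\chi_t=1,\ \mathcal E_t\text{ fails})\le p^{-50}$.* Condition on $(\mathcal F_t,A)$ with $\chi_t=1$. Holding $R_{t-2}$ fixed, let $f(B)$ be the sum of the $D$th powers of the singular values of $PAR_{t-2}B^*P_2$. This is a polynomial of degree $D$, bounded by $p^{D+1}$ on $\mathrm U(p)$.

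After replacing $B$ by $hB$, the matrix becomes
$$\big[PAR_{t-2}B^*(I-P_{Z_{t-1}})\big]\,h^*P_2.$$
By Lemma 13 the bracket is a contraction, and its rank is at most $\beta p$. Now (B.2), Lemma 6 and Markov's inequality bound the failure probability by
$$\eta^{-D}\big(p(\eta/2)^D+pe^{-cp}+p^{1-4D}\big)\le p^{-50}.$$

*Step 2: on $\mathcal E_1\cap\dots\cap\mathcal E_t$ we have $\|(\Gamma^{(t)})^2\|\le1/2$.* Equation (C.1) with $Z=Z_{t-2}$ and $\Delta=P_1$ gives
$$\Gamma_{11}^{(t+1)}=\Gamma_{22}^{(t)}+r\Gamma_{21}^{(t)}\big(I-r\Gamma_{11}^{(t)}\big)^{-1}\Gamma_{12}^{(t)}.$$
On $\mathcal E_t$, the block $\Gamma^{(t)}_{22}$ and one off-diagonal block have norm at most $\eta$. We have $\Gamma_{11}^{(1)}=0$ and $\eta+\eta/(1-3\eta)\le3\eta$. By induction, $\|\Gamma_{11}^{(t)}\|\le3\eta$ on $\mathcal E_1\cap\dots\cap\mathcal E_{t-1}$.

If $\mathcal E_t$ also holds, then $\Gamma^{(t)}$ is within $4\eta$ of a single off-diagonal block, whose square is zero. Therefore $\|(\Gamma^{(t)})^2\|\le8\eta+16\eta^2<1/2$.

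Replacing $B$ by $hB$ leaves $\Gamma^{(t)}_{11}$ unchanged, and the rotated version of $\mathcal E_t$ fails with probability at most $e^{-cp}$. Since $t\le p$ and the $\chi_t$ decrease, the bound holds on $\{\chi_t=1\}$ for both $B$ and $hB$ outside an event of probability $p^{-48}$.

*Step 3: truncation.* Equation (C.1) with $Z=Z_{t-2}$ and $\Delta=P$ gives
$$R_t=R_{t-2}+\sum_{j\ge0}r^{j+1}R_{t-2}B^*P\,(\Gamma^{(t)})^j\,PAR_{t-2}.$$
The same formula with $hB$ gives $R_t'$. Let $\widehat R(B)$ keep only the terms with $j<D/2$, with $R_{t-2}$ held fixed. Then $\varphi(\widehat R(B))$ has degree at most $D$ and is bounded by $p^{3D}$ on $\mathrm U(p)$. By Lemma 6, its conditional expectations at $B$ and at $hB$ differ by at most $p^{-2D}$.

At the actual $B$ and $hB$, the matrix $\Gamma^{(t)}$ is a contraction, so $\|\widehat R\|\le k+Dk^2\le p^3$. Outside the exceptional event of Step 2, the truncation error is at most $4k^22^{-D/4}\le4p^{-18}$. Truncation therefore changes each of $\mathbb E\chi_t\varphi(R_t)$ and $\mathbb E\chi_t\varphi(R_t')$ by at most $Cp^{-17}+Cp^6p^{-48}$. The lemma follows. ∎

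## D Proof of Theorem 9

*The explored solution is short.* Since $\chi_t\le\chi_{t-1}$, Lemmas 7 and 8 give, for every fixed unit vector $v$,
$$\mathbb E\chi_t(v^*M_tv)^2\le(1+C/p)\,\mathbb E\chi_{t-1}(v^*M_{t-1}v)^2+p^{-5}.$$
As $M_0=I$ and $t\le p$, these expectations are at most $C$. The quantity $\operatorname{tr}M_t/p$ is the average of $v^*M_tv$ over a fixed basis. Cauchy–Schwarz then gives $\mathbb E[\chi_t(e^*M_te)\operatorname{tr}M_t/p]\le C$.

By the second inequality of Lemma 7 and Lemma 8, $\mathbb E\chi_t\|R_te\|^2$ grows by at most $C$ per phase. With $t_*=2T+1$,
$$\mathbb E\,\chi_{t_*}\|R_{t_*}e\|^2\le CT.\tag{D.1}$$
Also $\zeta\ge c/\log^4p$. Lemma 5 and Markov's inequality give $\mathbb P(\chi_{t_*}=0)\le0.01$, provided the constant in the information bound is small enough.

*The true solution is long.* Let $x^\star=(I-rW)^{-1}e$. Then
$$(1-r^2)\|x^\star\|^2=1+2\operatorname{Re}\sum_{j\ge1}r^je^*W^je.$$
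The matrix $W$ is Haar, so $\mathbb E|\operatorname{tr}W^j|^2=\min\{j,p\}$ [8]. By conjugation invariance,
$$\mathbb E|e^*W^je|^2=\frac{\min\{j,p\}+p}{p(p+1)}\le\frac2p.$$
By phase invariance, $(1-r^2)\|x^\star\|^2$ has mean 1 and variance at most $4k/p$. Since $1/k\le1-r^2\le2/k$ and $k\le cp$, Chebyshev's inequality gives
$$\mathbb P\big(k/4\le\|x^\star\|^2\le3k/2\big)\ge0.99.\tag{D.2}$$

*Conclusion.* Suppose (5.1) holds, and put $u=(I-rW)\hat x-e$. Since $A\hat x\in Z_{t_*}$, we have $B^*P_{Z_{t_*}}A\hat x=W\hat x$. Therefore
$$R_{t_*}(e+u)=\hat x=(I-rW)^{-1}(e+u).$$
On the event in (D.2), this gives $\|R_{t_*}e\|\ge\|x^\star\|-2k\|u\|\ge\sqrt k/4$. By (D.1), the success probability is at most $0.02+CT/k\le1/10$. ∎

## E Proofs of Corollary 10 and Theorem 11

### E.1 The Least Squares Instance

We may assume that $d$ exceeds an absolute constant, since otherwise the claimed lower bounds are $O(1)$. Fix $L=\lceil C\log^2d\rceil$ and $p$ with $C\le p\le d/(4L)$. Identify $4Lp$ coordinates of $\theta$ with $(x_0,\dots,x_{2L-1})\in(\mathbb C^p)^{2L}$.

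List $U_1,\dots,U_L,V_L^*,\dots,V_1^*$ as $O_1,\dots,O_{2L}$, so that $W=O_{2L}\cdots O_1$. With $a=(3Lk)^{-1/2}$, define
$$\mathrm{res}_j=x_j-O_jx_{j-1}\quad(1\le j<2L),\qquad\mathrm{res}_{2L}=x_0-rO_{2L}x_{2L-1}-ae.$$
All residuals vanish at a point of squared norm $2La^2\|x^\star\|^2$. By (D.2), this is at most 1 with probability $0.99$. Telescoping and Cauchy–Schwarz give
$$\|(I-rW)x_0-ae\|^2\le2L\sum_j\|\mathrm{res}_j\|^2.\tag{E.1}$$

### E.2 Proof of Corollary 10

Take $p=\lfloor d/(4L)\rfloor$ and $k=\min\{cp,\sqrt\kappa/(4L)\}$. We may assume $k\ge1$. Machine $j$ holds $\|\mathrm{res}_j\|^2$, and machine 1 also holds the sum of squares of the unused coordinates.

Up to the order of its blocks, the linear part of the residual map is $I-\mathcal O$, where $\mathcal O$ is a block cyclic shift with $\|\mathcal O\|\le1$ and $\|\mathcal O^{2L}\|=r$. Its singular values lie in $[1/(2Lk),2]$. The sum of the losses thus has condition number at most $16L^2k^2\le\kappa$.

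The error at the origin is $a^2$. By (E.1), reducing it by $50\sqrt\kappa\ge200Lk$ makes $x_0/a$ satisfy (5.1). By Theorem 9, either $T>ck$ or $2LTb>cp^2/\log^4p$. Since $d\ge d^2/b$, the claim follows. ∎

### E.3 Proof of Theorem 11

The upper bounds are Theorem 4. By (2.1), $n\ge\sqrt d\ge2L$. Form $2L$ groups of $g$ clients, where $1\le g\le n/(2L)$. Each client in group $j$ holds $\frac w4\|\mathrm{res}_j\|^2$, up to an additive constant, where $0<w\le1$. All other clients hold the zero function. Then $\|H_i\|\le w$, $\operatorname{tr}H_i\le2pw$ and $\|b_i\|\le1$.

The error of $\theta$ is $\frac{gw}{4n}\sum_j\|\mathrm{res}_j\|^2$. Choose
$$k=\min\Big\{cp,\ \sqrt{\frac{gw}{2400L^2n\alpha}}\Big\}.$$
By (E.1), error at most $\alpha$ implies that $x_0/a$ satisfies (5.1). A correct aggregation protocol therefore solves the cycle problem with probability at least $0.99\cdot2/3$.

The $2L$ parties simulate such a protocol as follows. In round $t$, party $j$ broadcasts the sum of its group's vectors plus $\mathcal N(0,\sigma_t^2I/(2L))$. The seeds of the remaining clients are made public. Everyone can then compute $y_t$, and it has the correct law.

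Each broadcast is the output of a Gaussian channel whose input has norm at most $g$. Given the past, it carries at most $\frac m2\log(1+2Lg^2/(m\sigma_t^2))$ nats. Summing over parties and rounds, and using $\sum_t\sigma_t^{-2}\le\mu^2\le1$,
$$I(\text{inputs};\Pi)\le\min\{CLTm\ell,\ 2L^2g^2\mu^2\}.\tag{E.2}$$
Whenever the right side is at most $cp^2/\log^4p$, Theorem 9 forces $T>ck$. This inequality is trivial if $ck<1$. Thus
$$T=\widetilde\Omega\Big(\min\Big\{p,\ \sqrt{\frac{gw}{n\alpha}}\Big\}\Big).\tag{E.3}$$

*Part (i), message size.* Take $p=\lfloor d/(4L)\rfloor$, $g=\lfloor n/(2L)\rfloor$ and $w=1$. Either $Tm=\widetilde\Omega(d^2)$ or (E.3) holds. Since $d\ge d^2/m$, in both cases
$$T=\widetilde\Omega\big(\min\{\alpha^{-1/2},d^2/m\}\big).$$

*Part (i), privacy.* Keep $p$ and $w$, and take
$$g=\min\Big\{\Big\lfloor\frac n{2L}\Big\rfloor,\ \Big\lfloor\frac{cp}{L\mu\log^2p}\Big\rfloor\Big\}\ge1.$$
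The second term of (E.2) is now small enough, and $g/n=\widetilde\Omega(\min\{1,d/N\})$. By (2.1), $\sqrt{d/(N\alpha)}\le d^{1/4}\le p$. Hence (E.3) gives
$$T=\widetilde\Omega\big(\min\{\alpha^{-1/2},\sqrt{d/(N\alpha)}\}\big).$$
These two bounds and $T\ge1$ prove (i).

*Part (ii).* Take $p=\lceil\ell^C\sqrt{Tm}\rceil$. If $4Lp>d$, then $T=\widetilde\Omega(d^2/m)$. Otherwise take $g=\lfloor n/(2L)\rfloor$ and $w=1/(2p)$. The instance has $\operatorname{tr}H_i\le1$, and the first term of (E.2) is small enough. By (E.3), one of the following holds.

- $T=\widetilde\Omega(p)$. Then $T=\widetilde\Omega(m)$, and $m\ge d^2/m$.
- $T^2=\widetilde\Omega\big(1/(\alpha\sqrt{Tm})\big)$. Then $T^5=\widetilde\Omega\big(1/(m\alpha^2)\big)$.

Together with $T\ge1$, this proves (ii). ∎

For Remark 12, take $g=\lfloor n/(2L)\rfloor$ and let each party broadcast the sum of its clients' noisy messages. Make the other clients' noise shares public. The fresh noise in a broadcast has variance $g\sigma_t^2/n\ge\sigma_t^2/(4L)$ and is independent of the current signal, even if that signal depends on earlier noise. The first bound in (E.2) therefore still holds, and it is the only one used in the message-size arguments.
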